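# A uniform $1/\ell$ convergence rate for the weighted kernel algorithm with an even kernel: Application to local FDR estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robin, Bar-Hen, Daudin and Pierre fit a two-component mixture with one known component by iterating a weighted kernel estimate. They prove convergence for positive kernels, without a rate. We consider even kernels bounded below near the origin, compact support being allowed. Starting from constant weights, we prove that the mean absolute distance between the posterior probabilities at step $\ell$ and their limit is $O(1/\ell)$. The constant depends only on the kernel, the mixing proportion, and upper bounds on the known density, the range of the data and the bandwidth. It does not grow with the sample size, nor when the bandwidth tends to zero. For $p$-values and the Gaussian kernel, the order $1/\ell$ is optimal. For a shifted Gaussian kernel, no uniform rate exists.

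Key words: Fixed point iteration, Local FDR, Mixture model, Rate of convergence, Renewal process.

## 1 Introduction

Let $x_1,\dots,x_n$ be observations modelled by the mixture

$$g(x)=af(x)+(1-a)\phi(x),\tag{1}$$

in which $\phi$ is known, $a\in(0,1)$ has been chosen or estimated beforehand, and $f$ is unspecified. Given a kernel $k$ and a bandwidth $h$, put $k_i(x)=k[(x-x_i)/h]/h$. [Robin *et al.* (2007)] estimate the posterior probabilities $af(x_j)/g(x_j)$ by the limit of the sequence $u^{\ell+1}=\psi(u^\ell)$, where

$$\psi_j(u)=\frac{\sum_i u_ib_{ij}}{\sum_i u_ib_{ij}+\sum_i u_i},\qquad b_{ij}=\frac{a}{1-a}\,\frac{k_i(x_j)}{\phi(x_j)}.\tag{2}$$

Their main theorem states that, if all the $b_{ij}$ are positive, $\psi$ has exactly one fixed point $u^*$ among nonnegative nonzero vectors, and that the iteration converges to it from any such vector. This leaves two questions open:

- how many iterations are needed, especially when $n$ is large and $h$ is small;
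- what exactly happens when some $b_{ij}$ vanish, as they do for compactly supported kernels.

In this paper we answer both for even kernels bounded below near the origin. We bound $n^{-1}\sum_j|u^\ell_j-u^*_j|$ by a multiple of $(1+\ln\omega)/\ell$, where $\omega$ is the ratio of the largest to the smallest initial weight. For $p$-values, with $a$ and $k$ fixed, the same constant serves for every sample and every $h\le1$.

The algorithm was implemented by [Guedj *et al.* (2009)]. Later work has mostly analysed other procedures. [Nguyen and Matias (2014)] and [Chagny *et al.* (2020)] obtain statistical rates for non-iterative weights. [Nguyen and Matias (2014)] and [Shen *et al.* (2016)] prove descent properties for smoothed likelihood algorithms.

For positive $b_{ij}$, geometric convergence follows from nonlinear Perron–Frobenius theory, since $u\mapsto(\sum_iu_i)\psi(u)$ is homogeneous with a positive Jacobian. See [Lemmens and Nussbaum (2012)], [Akian *et al.* (2016)] and, for related results, [Piotrowski and Cavalcante (2021)] and [Lins (2022)]. Such rates depend on the matrix $(b_{ij})$, and Theorem 2 below shows that they cannot be made uniform. Rates of order $1/\ell$ are known for Sinkhorn's algorithm ([Léger (2021)], [Wang (2026)]), which has an underlying convex objective. We have no such objective here.

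The closest uniform bound that we know concerns the mean-field SIS epidemic, a continuous-time analogue of (2) in which the normalization $\sum_iu_i$ is frozen. [Persoons *et al.* (2023)] conjectured a bound of order $1/t$ on all undirected graphs, and a proof below the epidemic threshold is given in [Persoons and Van Mieghem (2026)]. Our Lemma 2(i) is a discrete counterpart. Most of our work goes into the moving normalization, which prevents $\psi$ from being order preserving. To our knowledge, no uniform rate was known for (2).

Section 2 contains the main result. It is applied to kernel estimates and false discovery rates (FDR) in Section 3. Lower bounds are given in Section 4.

## 2 Convergence of the algorithm

### 2.1 Notation and hypotheses

Operations and inequalities on vectors are coordinatewise, and $\langle y\rangle=n^{-1}\sum_jy_j$. With $\alpha(y)=y/(1+y)$ and $A_{ji}=b_{ij}/n$, we have

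$$\psi(u)=\alpha\big(Au/\langle u\rangle\big).$$

In this section $(b_{ij})$ is any nonnegative matrix satisfying two hypotheses.

**(H1)** There is a positive vector $\phi=(\phi_j)$ such that $\phi_jb_{ij}=\phi_ib_{ji}$ for all $i,j$.

**(H2)** The number $\Lambda\ge1$ is such that $\sum_{i,j}p_ip_j\phi_jb_{ij}\ge\langle\phi\rangle/\Lambda$ for every probability vector $p$.

For an even kernel, (H1) holds with $\phi_j=\phi(x_j)$. A finite $\Lambda$ exists if and only if all the $b_{ii}$ are positive. Section 3.1 gives an explicit value.

### 2.2 Uniform rate

**Theorem 1** *There is an absolute constant $C$ with the following property. Under (H1) and (H2), $\psi$ has a fixed point $u^*\ge0$ with $\langle u^*\rangle\ge1/(8\Lambda)$ such that, for every positive vector $u^0$ and every $\ell\ge1$,*

$$\frac1n\sum_j|u_j^\ell-u_j^*|\le C\Lambda^9\,\frac{1+\ln\omega}{\ell},\qquad\omega=\frac{\max_ju^0_j}{\min_ju^0_j}.\tag{3}$$

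Until the last step of the proof we assume that all the $b_{ij}$ are positive. We denote by $u^*$ the fixed point given by [Robin *et al.* (2007)], and put $s=\langle u^*\rangle$.

**References and their Markov chains.** We call *reference* a vector $v\in(0,1)^n$ such that $v=\alpha(Av/\beta)$ for some $\beta\in[\langle v\rangle,2\langle v\rangle]$. For $0\le\varepsilon\le1$, the fixed point associated with the matrix $(b_{ij}/(1+\varepsilon))$ is a reference with $\beta=(1+\varepsilon)\langle v\rangle$. In particular $u^*$ is a reference, with $\beta=s$.

To a reference we attach

$$q=1-v,\qquad Py=\frac{A(vy)}{Av},\qquad Jy=q\,Py,\qquad\mu(y)=\frac{\langle vy\rangle}{\langle v\rangle},$$

$$\pi=\frac{\phi v^2}{q},\qquad\|y\|^2=\frac{\langle\pi y^2\rangle}{\langle\phi q\rangle}.$$

Note that $\|q/v\|=1$. The matrix $P$, a Doob transform of $A$, is stochastic. Since $Av=\beta v/q$, the quantity $\pi_jP_{ji}=\phi_jA_{ji}v_iv_j/\beta$ is symmetric in $i,j$. Hence $P$ is self-adjoint in $L^2(\pi)$ and does not increase any $L^p(\pi)$ norm. In particular $\|Jy\|\le\|Py\|\le\|y\|$.

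For a number $m>0$ and a vector $y>0$, define the weighted harmonic mean

$$\mathcal M(m,y)=\Big(\frac vm+\frac qy\Big)^{-1}.$$

It is increasing in both arguments, homogeneous of degree one, and satisfies

$$\mathcal M(m,y)\le vm+qy,\qquad\alpha\Big(\frac{A(vy)}{\beta m}\Big)=\frac vm\,\mathcal M(m,Py).\tag{4}$$

**Rescaled iteration.** As $\psi$ is scale invariant, we may assume $\max_ju_j^0=1$, so that $u^0\ge1/\omega$. Define the numbers

$$m_{-1}=1,\qquad m_t=m_{t-1}\langle u^t\rangle/s,\qquad w_t=1/m_t.$$

Given a reference, put $z^t=m_{t-1}u^t/v$ and $\theta=\beta/s$. From (4) we get, for $t\ge0$,

$$z^{t+1}=\mathcal M(m_t,\theta Pz^t),\qquad\mu(z^t)=\frac{s}{\langle v\rangle}\,m_t,\qquad z^t\le\frac{m_{t-1}}v.\tag{5}$$

The idea is that $m$ and its inverse $w$ both satisfy renewal inequalities. Their product is 1 at equal times. Following two renewal processes backwards until they meet then bounds $m_{t-1}w_t=s/\langle u^t\rangle$. We need five lemmas, which are proved in the Appendix.

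**Lemma 1** *Every reference has the following properties.*

*(i) $\langle v\rangle\ge1/(8\Lambda)$, and $\mu(|y|)\le4\Lambda\|y\|$ for all $y$.*

*(ii) The vector $H=\sum_{d\ge1}J^d\mathbf 1$ satisfies $\|H\|\le1$, and $\|J^d\mathbf 1\|\le1/d$ for $d\ge1$.*

*(iii) The numbers $c_d=\mu(J^{d-1}v)$, $d\ge1$, form a probability distribution, with*

$$\sum_{l>d}c_l=\mu(J^d\mathbf 1),\qquad c_1\ge\frac1{8\Lambda},\qquad\sum_ddc_d\le5\Lambda,\qquad c_d\le\frac{128\Lambda}{d^2}.$$

**Lemma 2** *Fix a reference.*

*(i) Let $N\ge0$. If positive vectors satisfy $y^0\le1/v$ and $y^{t+1}\le\mathcal M(1,Py^t)$ for $0\le t<N$, then $\|(y^N-1)_+\|\le1/(N+1)$.*

*(ii) Let $N\ge1$ and $\tilde u^0\in(0,1]^n$. If $\tilde u^{t+1}=\alpha(A\tilde u^t/\beta_t)$ with $0<\beta/\beta_t\le1+1/N$ for $0\le t<2N$, then $\mu\big((\tilde u^{2N}/v-1)_+\big)\le72\Lambda/N$.*

**Lemma 3** *For $0<\eta\le1$ and $t\ge0$,*

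$$\Sigma_t:=\sum_{i=-1}^{t-1}e^{-\eta(t-i)}w_i\le\frac{80\Lambda}{\eta}\,w_t.$$

**Lemma 4** *Let $N\ge1$ and $\eta=1/(160\Lambda N)$. Let $(c'_d)$ be the distribution attached to the reference with $\beta=(1+1/N)\langle v\rangle$. For $t\ge(\ln\omega)/\eta$,*

$$w_t\le\Big(1+\frac1N\Big)\sum_{i=-1}^{t-1}c'_{t-i}\,e^{-\eta(t-i)}w_i.$$

**Lemma 5** *Let $c,c'$ be distributions on $\{1,2,\dots\}$ with means at most $T$ and with $c_1,c_1'>0$. Let $N\ge1$, $\varepsilon\ge0$, and let $\hat m_t\in[0,M]$ and $\hat w_t\in[0,W]$ be defined for all integers $t\le t_2$. Assume that, for $t_2-N\le t\le t_2$,*

$$\hat m_t\hat w_t=1,\qquad\hat m_t\le\sum_dc_d\hat m_{t-d}+\varepsilon M,\qquad\hat w_t\le\sum_dc'_d\hat w_{t-d}+\varepsilon W.$$

*Then $\hat m_{t_2-1}\hat w_{t_2}\le1+MW(\varepsilon+1/N)\,T^2/c_1$.*

**Proof of Theorem 1.** Fix an integer $N\ge1$. Take $\eta$ and $c'$ as in Lemma 4, and let $c$ be the distribution attached to $u^*$. Fix an integer $t_2\ge3N+(\ln\omega)/\eta$, and put $t_1=t_2-N$, $t_0=t_2-2N$ and $\Sigma=\Sigma_{t_0}$.

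*Step 1: bounds for $m$ and $w$ on $[t_0,t_2]$.* On this interval $\Sigma_t\ge e^{-2\eta N}\Sigma\ge\Sigma/2$. Lemma 3 therefore gives

$$m_t\le M:=\frac{160\Lambda}{\eta\Sigma}.$$

To bound $w$, fix an integer $j$ with $t_0-N<j\le t_0$. For $j\le t\le t_2$ put

$$W_t=\max_{j\le i\le t}w_i,\qquad F_t=\sum_{i=-1}^{j-1}c'_{t-i}e^{-\eta(t-i)}w_i,$$

and let $W_{j-1}=0$. By Lemma 4, $W_t\le(1+1/N)(W_{t-1}+F_t)$. There are at most $3N$ values of $t$. Writing $\bar c_d=\sum_{l\ge d}c'_l$ and using $e^{\eta N}\le2$, we obtain

$$\max_{t_0\le t\le t_2}w_t\le e^3\sum_{t=j}^{t_2}F_t\le2e^3\sum_{i=-1}^{j-1}\bar c_{j-i}\,e^{-\eta(t_0-i)}w_i.$$

We average over the $N$ values of $j$ and use $\sum_d\bar c_d\le5\Lambda$. This gives, on $[t_0,t_2]$,

$$w_t\le\frac{10e^3\Lambda\Sigma}N\le W:=\frac{256\Lambda\Sigma}N.$$

The product $MW=256\cdot160^2\Lambda^3$ depends on $\Lambda$ only.

*Step 2: renewal inequalities on $[t_1,t_2]$.* Put $(\hat m_t,\hat w_t)=(m_t,w_t)$ for $t_1\le t\le t_2$, and $(\hat m_t,\hat w_t)=(M,W)$ for $t<t_1$. Let $t\in[t_1,t_2]$.

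In the sum of Lemma 4, the terms with $i<t_0$ have $t-i>N$. By Lemma 1(iii), their total is at most $128\Lambda\Sigma/N^2=W/(2N)$. In the other terms $w_i\le\hat w_i\le W$. Hence

$$\hat w_t\le\sum_dc'_d\hat w_{t-d}+\frac{2W}N.$$

For $m$ we use the reference $v=u^*$, for which $\theta=1$ and $\mu(z^t)=m_t$. By (5) and Step 1, Lemma 2(i) applies to the $N$ vectors $z^{t_0+1}/M,\dots,z^{t_1}/M$. Thus $z^{t_1}\le M(1+\xi)$ with $\xi\ge0$ and $\|\xi\|\le1/N$. By (4) and (5), $z^{i+1}\le vm_i+Jz^i$ for all $i\ge0$, so

$$z^t\le\sum_{d=1}^{t-t_1}m_{t-d}J^{d-1}v+MJ^{t-t_1}(1+\xi).$$

Applying $\mu$ and Lemma 1, we get

$$\hat m_t\le\sum_dc_d\hat m_{t-d}+\frac{4\Lambda M}N.$$

*Step 3: control of the normalization.* Apply Lemma 5 with $\varepsilon=4\Lambda/N$, $T=5\Lambda$ and $c_1\ge1/(8\Lambda)$. For an absolute constant $C_1\ge1$,

$$\frac s{\langle u^{t_2}\rangle}=m_{t_2-1}w_{t_2}\le1+\frac{C_1\Lambda^7}N.$$

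Put $K=320\,C_1\Lambda^8(1+\ln\omega)$. For $t\ge K$, the choice $t_2=t$, $N=\lfloor t/(160\Lambda(1+\ln\omega))\rfloor$ is admissible. It yields

$$\frac s{\langle u^t\rangle}\le1+\frac Kt\qquad(t\ge K).\tag{6}$$

*Step 4: the error.* Let $\ell\ge4K$ and $L=\lfloor\ell/(2K)\rfloor\ge\ell/(4K)$. For $\ell-2L\le t\le\ell$ we have $t\ge\ell/2$, so (6) gives $s/\langle u^t\rangle\le1+1/L$. Lemma 2(ii), with $v=u^*$ and $\tilde u^t=u^{\ell-2L+t}$, shows that $\langle(u^\ell-u^*)_+\rangle\le72\Lambda/L$. Also $s-\langle u^\ell\rangle\le1/L$. Therefore

$$\langle|u^\ell-u^*|\rangle=2\langle(u^\ell-u^*)_+\rangle+s-\langle u^\ell\rangle\le\frac{145\Lambda}L\le\frac{580\Lambda K}\ell.$$

For $\ell<4K$ the last bound exceeds 1 and holds trivially. This proves (3) for positive matrices.

*Step 5: vanishing coefficients.* For $\varepsilon>0$, the positive matrix $(b_{ij}+\varepsilon/\phi_j)$ satisfies (H1) and (H2) with the same $\phi$ and $\Lambda$. Its fixed point lies in $[0,1]^n$ and has mean at least $1/(8\Lambda)$. Along some sequence $\varepsilon\to0$, these fixed points converge to a vector $u^*$, which does not depend on $u^0$. Now $\psi(u)$ is jointly continuous in the matrix and in the nonnegative vector $u\ne0$. Moreover, the iterates for $\varepsilon=0$ stay positive because $b_{ii}>0$. So $u^*$ is a fixed point and, for each $\ell$, (3) passes to the limit. ■

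**Initial values with zeros.** Under (H1) and (H2), the iteration converges from every nonzero $u^0\ge0$. To see this, join $i$ and $j$ when $b_{ij}>0$. Each iteration adds to the support all of its neighbours. After $n$ steps, the support is the union $E$ of the connected components that meet the support of $u^0$. Theorem 1, applied to the submatrix indexed by $E$ (with its own $\Lambda$), gives a limit that depends only on $E$.

**Uniqueness.** Under the same hypotheses, the nonnegative nonzero fixed point is unique if and only if this graph is connected. If it is connected, every fixed point is positive and so equals $u^*$. Otherwise each component supports a fixed point of its own. The absence of isolated observations, discussed by [Robin *et al.* (2007)], is thus not needed for convergence and is not enough for uniqueness.

**Size of the constant.** The constant $C$ given by the proof is very large, and we do not claim that the exponent of $\Lambda$ is optimal. Theorem 1 gives the order of the number of iterations and is not meant as a stopping rule.

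## 3 Application to local FDR estimation

### 3.1 Dependence on the proportion and bandwidth

**Corollary 1** *Let $k$ be an even probability density with $k\ge k_0>0$ on $[-r,r]$, where $r>0$. Assume that the observations lie in an interval of length $R$ and that $\phi_j=\phi(x_j)>0$. Then Theorem 1 applies to (2) with*

$$\Lambda=\max\Big\{1,\ \frac{(1-a)\langle\phi\rangle(R+rh)}{a\,r\,k_0}\Big\}.$$

*In particular, let $\phi$ be uniform on $[0,1]$, $k$ standard Gaussian and $h\le1$. For an absolute constant $C'$ and every sample in $[0,1]$, the error $\langle|u^\ell-u^*|\rangle$ is at most $C'a^{-9}/\ell$ if $u^0=\mathbf 1$, and at most $C'a^{-9}h^{-2}/\ell$ for any nonzero $u^0\ge0$.*

**Proof.** Split the interval into $D\le(R+rh)/(rh)$ cells of length at most $rh$. Keep only the pairs of observations lying in a common cell. The Cauchy–Schwarz inequality gives

$$\sum_{i,j}p_ip_jk_i(x_j)\ge\frac{k_0}{hD}\ge\frac{rk_0}{R+rh},$$

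which is (H2). In the particular case we may take $r=R=1$ and $\Lambda=9/a$. For an arbitrary $u^0$, all coordinates of $u^1$ lie between $\alpha(\min b_{ij})$ and $\alpha(\max b_{ij})$. So Theorem 1 applies from $u^1$, with $\omega\le\max b_{ij}/\min b_{ij}\le e^{1/(2h^2)}$. ■

These bounds are deterministic. They therefore hold for dependent observations, for a misspecified model, and when $a$ and $h$ are computed from the data. They also cover probit-transformed $p$-values, for which $\langle\phi\rangle\le(2\pi)^{-1/2}$ and the constant involves the range $R$.

### 3.2 Error on the estimates

Let $\delta_\ell$ be the right-hand side of (3). The local FDR of observation $j$ is estimated by $1-u_j$, so stopping at step $\ell$ changes these estimates by at most $\delta_\ell$ on average. The FDR of a set of $i$ rejections is estimated by the mean of $1-u_j$ over that set. It changes by at most $(n/i)\delta_\ell$, simultaneously for all sets. Finally, the density estimate $\hat f_u=\sum_iu_ik_i/\sum_iu_i$ satisfies

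$$\int|\hat f_{u^\ell}-\hat f_{u^*}|\le\frac{2\langle|u^\ell-u^*|\rangle}{\langle u^*\rangle}\le16\Lambda\,\delta_\ell.$$

## 4 Optimality of the rate

Let $\phi$ be uniform on $[0,1]$ and fix $a$ and $k$. Denote by $\mathcal E(\ell,\omega)$ the supremum of $\langle|u^\ell-u^*|\rangle$ over all samples in $[0,1]$, all $h\le1$, and all positive $u^0$ with $\max u^0_j/\min u^0_j\le\omega$.

**Theorem 2** *Let $\ell\ge1$.*

*(i) For the standard Gaussian kernel, $\displaystyle\mathcal E(\ell,1)\ge\frac{a(1-a)}{(1+a)(\ell+1)}$.*

*(ii) For the same kernel, there are $c_a,\omega_a>0$, depending only on $a$, such that $\mathcal E(\ell,\omega)\ge c_a\min\{1,(\ln\omega)/\ell\}$ whenever $\omega\ge\max\{\omega_a,\ell^2\}$.*

*(iii) If $k$ is the $\mathcal N(1,1)$ density and $a=1/4$, then $\mathcal E(\ell,1)\ge1/25$.*

For the Gaussian kernel and fixed $a$, the worst-case error from constant weights is thus exactly of order $1/\ell$. The factor $\ln\omega$ is needed in the range given in (ii). By (iii), the evenness of the kernel cannot be dropped from Corollary 1.

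**Proof.** Let $g$ equal $2p_1$ on $I_1=[0,1/2]$ and $2p_2$ on $I_2=(1/2,1]$, with $p_1,p_2>0$ and $p_1+p_2=1$. Let $G$ be its cdf. Take $x_j=G^{-1}(j/n)$ and $h=n^{-1/2}$, and let $\chi_i$ be the indicator vector of the observations in $I_i$.

Both kernels have bounded variation, and the empirical cdf is within $1/n$ of $G$. Hence, uniformly in $j$,

$$(A\chi_i)_j=\frac{2ap_i}{1-a}\int_{I_i}\frac1h\,k\Big(\frac{x_j-x}h\Big)dx+O\Big(\frac1{nh}\Big).\tag{7}$$

In the same way, the column sums of $A$ are bounded. By (7), $A\chi_i-\frac{2ap_i}{1-a}\chi_i$ tends to 0 in mean absolute value as $n\to\infty$.

Start from $u^0=\tau^0_1\chi_1+\tau_2^0\chi_2$. By induction on $\ell$, we get $\langle|u^\ell-\tau_1^\ell\chi_1-\tau_2^\ell\chi_2|\rangle\to0$, where

$$\tau_i^{\ell+1}=\alpha\Big(\frac{2a}{1-a}\,\frac{p_i\tau_i^\ell}{p_1\tau_1^\ell+p_2\tau_2^\ell}\Big).$$

Put $\kappa=(1-a)/(1+a)$, $\varrho=p_1/p_2$ and $\zeta_\ell=\varrho\tau_1^\ell/\tau_2^\ell$. The recursion becomes

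$$\tau_2^{\ell+1}=\frac{1-\kappa}{1+\kappa\zeta_\ell},\qquad\zeta_{\ell+1}=\varrho\,\zeta_\ell\,\frac{1+\kappa\zeta_\ell}{\kappa+\zeta_\ell}.$$

For (i) and (ii), choose $\varrho=(1-\varepsilon)/\kappa$ with $0\le\varepsilon\le(1-\kappa)/2$. Then $\varrho\ge1$ and $p_2\ge(1-a)/2$, so $g$ is of the form (1). The map $\zeta_\ell\mapsto\zeta_{\ell+1}$ is increasing, and

$$\zeta_{\ell+1}-\zeta_\ell=\frac{\zeta_\ell}{\kappa+\zeta_\ell}\,(\varrho-\kappa-\varepsilon\zeta_\ell).\tag{8}$$

So $\zeta_\ell$ tends to $\zeta_\infty=(\varrho-\kappa)/\varepsilon$, which is $+\infty$ if $\varepsilon=0$. Let $\tau_2^\infty$ be the corresponding limit of $\tau_2^\ell$. In the inequality

$$\langle|u^\ell-u^*|\rangle\ge\langle|u^\ell-u^L|\rangle-\langle|u^L-u^*|\rangle,$$

the last term is $O(1/L)$ uniformly in $n$, by Corollary 1. Letting $n\to\infty$ and then $L\to\infty$, we obtain for $(\tau_1^0,\tau_2^0)=(1,1/\omega)$

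$$\mathcal E(\ell,\omega)\ge\frac{1-a}2\,|\tau_2^\ell-\tau_2^\infty|.\tag{9}$$

(i) Take $\varepsilon=0$ and $\omega=1$. Then $\zeta_0=1/\kappa$, and (8) gives $\kappa\zeta_{\ell-1}\le\ell$. So $\tau_2^\ell\ge(1-\kappa)/(\ell+1)$ while $\tau_2^\infty=0$, and (9) gives the claim.

(ii) Take $\varepsilon=\min\{(1-\kappa)/2,\ (\ln\omega)/(4\ell)\}$ and $\omega_a=\max\{e^8,16/(1-\kappa)^2\}$, so that $\varepsilon\sqrt\omega\ge2$. Since $\zeta_{t+1}\ge(1-\varepsilon)\zeta_t\ge e^{-2\varepsilon}\zeta_t$, we have $\zeta_{\ell-1}\ge\varrho\sqrt\omega\ge2\zeta_\infty$. Using $1\le\zeta_\infty\le1/(\kappa\varepsilon)$,

$$\tau_2^\infty-\tau_2^\ell\ge\frac{(1-\kappa)\kappa\zeta_\infty}{(1+\kappa\zeta_\infty)(1+2\kappa\zeta_\infty)}\ge\frac{(1-\kappa)\kappa^2\varepsilon}6.$$

We conclude by (9).

(iii) Take $p_1=p_2$ and $u^0=\mathbf 1$. Then $\tau_1^\ell=\tau_2^\ell=a$ for $\ell\ge1$, so $\langle u^\ell\rangle\to1/4$. Let $A^0$ be the matrix built from the standard Gaussian kernel. Then $A_{ji}=e^{-1/2}e^{(x_j-x_i)/h}A^0_{ji}$. Since $\langle u^*\rangle u^*\le Au^*$, the vector $y_j=e^{-x_j/h}u_j^*$ satisfies $\langle u^*\rangle y\le e^{-1/2}A^0y$. At the largest coordinate of $y$, (7) gives $\langle u^*\rangle\le e^{-1/2}/3+o(1)$. Finally, $1/4-e^{-1/2}/3>1/25$. ■

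The samples used in (i) are the quantiles of model (1), with the correct value of $a$ and with $f$ uniform on $[0,1/2]$. The order $1/\ell$ thus appears in an ordinary multiple testing situation.

## References

[Akian *et al.* (2016)] Akian, M., Gaubert, S. and Nussbaum, R. (2016). Uniqueness of the fixed point of nonexpansive semidifferentiable maps. *Trans. Amer. Math. Soc.* **368** 1271–1320.

[Chagny *et al.* (2020)] Chagny, G., Channarond, A., Hoang, V. H. and Roche, A. (2020). Adaptive nonparametric estimation of a component density in a two-class mixture model. arXiv:2007.15518.

[Feller (1968)] Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.

[Guedj *et al.* (2009)] Guedj, M., Robin, S., Celisse, A. and Nuel, G. (2009). Kerfdr: a semi-parametric kernel-based approach to local false discovery rate estimation. *BMC Bioinformatics.* **10** 84.

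[Léger (2021)] Léger, F. (2021). A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.* **84** 1843–1855.

[Lemmens and Nussbaum (2012)] Lemmens, B. and Nussbaum, R. (2012). *Nonlinear Perron–Frobenius Theory.* Cambridge University Press.

[Lindvall (1992)] Lindvall, T. (1992). *Lectures on the Coupling Method.* Wiley.

[Lins (2022)] Lins, B. (2022). Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098.

[Nguyen and Matias (2014)] Nguyen, V. H. and Matias, C. (2014). Nonparametric estimation of the density of the alternative hypothesis in a multiple testing setup. Application to local false discovery rate estimation. *ESAIM Probab. Stat.* **18** 584–612.

[Persoons *et al.* (2023)] Persoons, R., Sensi, M., Prasse, B. and Van Mieghem, P. (2023). Transition from time-variant to static networks: timescale separation in NIMFA SIS epidemics. arXiv:2305.12446.

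[Persoons and Van Mieghem (2026)] Persoons, R. and Van Mieghem, P. (2026). The NIMFA conjecture - a proof for humans. arXiv:2612.34343.

[Piotrowski and Cavalcante (2021)] Piotrowski, T. and Cavalcante, R. L. G. (2021). The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: implications to wireless systems. arXiv:2110.11055.

[Robin *et al.* (2007)] Robin, S., Bar-Hen, A., Daudin, J.-J. and Pierre, L. (2007). A semi-parametric approach for mixture models: Application to local FDR estimation. Research Report 3, Statistics for Systems Biology Group.

[Shen *et al.* (2016)] Shen, Z., Levine, M. and Shang, Z. (2016). A maximum smoothed likelihood based estimation for two component semiparametric density mixtures with a known component. arXiv:1611.06575.

[Wang (2026)] Wang, G. (2026). Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973.

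## Appendix

We write $\varpi(y)=\langle\phi qy\rangle/\langle\phi q\rangle$. This is an expectation, and $\|y\|^2=\varpi\big((vy/q)^2\big)$.

**Proof of Lemma 1.** (i) Let $z=q/\phi$ and $y=z/v$. By (H2),

$$\frac{\langle\phi\rangle\langle z\rangle^2}\Lambda\le\langle\phi z\,Az\rangle=\beta\langle\pi y\,Py\rangle\le\beta\langle\pi y^2\rangle=\beta\langle z\rangle.$$

Hence $\langle\phi q\rangle\langle q/\phi\rangle\le\Lambda\beta\le2\Lambda\langle v\rangle$. By Cauchy–Schwarz, $(1-\langle v\rangle)^2=\langle q\rangle^2\le2\Lambda\langle v\rangle$. This gives $\langle v\rangle\ge1/(8\Lambda)$ when $\langle v\rangle\le1/2$, and the other case is trivial. For an arbitrary $y$, Cauchy–Schwarz also gives

$$\mu(|y|)^2\le\frac{\langle\pi y^2\rangle\langle q/\phi\rangle}{\langle v\rangle^2}\le\frac{2\Lambda}{\langle v\rangle}\|y\|^2\le16\Lambda^2\|y\|^2.$$

(ii) The series converges because $\max_jq_j<1$, and $H/q=1+PH$. Multiply this identity by $\pi H^2$ and average. Hölder's inequality and the contraction of $P$ in $L^3(\pi)$ give $\langle\pi H^2PH\rangle\le\langle\pi H^3\rangle$. Hence

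$$\langle\pi H^3v/q\rangle\le\langle\pi H^2\rangle.$$

With $\gamma=vH/q$, this reads $\varpi(\gamma^3)\le\varpi(\gamma^2)$. As $\varpi(\gamma^2)^{3/2}\le\varpi(\gamma^3)$, we get $\|H\|^2=\varpi(\gamma^2)\le1$. Since $J\mathbf 1\le\mathbf 1$, the vectors $J^d\mathbf 1$ decrease with $d$, so $0\le d\,J^d\mathbf 1\le H$.

(iii) From $v=\mathbf 1-J\mathbf 1$ we get $\sum_{l>d}J^{l-1}v=J^d\mathbf 1$ for $d\ge0$. This proves the tail formula and $\sum_dc_d=1$. It also gives $\sum_ddc_d=1+\mu(H)\le5\Lambda$. Next, $c_1=\langle v^2\rangle/\langle v\rangle\ge\langle v\rangle$.

The last bound is trivial for $d\le2$. For $d\ge3$, write $d-1=i+j$ with integers $i,j\ge d/4$. Then

$$0\le J^{d-1}v\le J^{d-1}(v+Jv)=J^i(I-J^2)J^j\mathbf 1.$$

Let $Q$ be the diagonal matrix with entries $\sqrt{q_l}$. The operator $S=QPQ$ is a self-adjoint contraction of $L^2(\pi)$, and $J^i(I-J^2)=QS^{i-1}(I-S^2)QP$. By the spectral theorem, the norm of this operator is at most

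$$\max_{0\le\lambda\le1}\lambda^{i-1}(1-\lambda^2)\le\frac2{i+1}.$$

With (i) and (ii), we conclude that $c_d\le4\Lambda\cdot2/(ij)\le128\Lambda/d^2$. ■

**Proof of Lemma 2.** (i) Put $\xi^t=(y^t-1)_+$. We have

$$y^{t+1}\le\mathcal M(1,1+P\xi^t)=1+\frac{qP\xi^t}{1+vP\xi^t}.$$

So $\gamma=v\xi^{t+1}/q$ satisfies $\gamma\le\alpha(vP\xi^t)<1$, and hence $\gamma/(1-\gamma)\le vP\xi^t/q$. The function

$$\lambda\mapsto\frac{\lambda}{(1-\sqrt\lambda)^2}=\sum_{l\ge0}(l+1)\lambda^{1+l/2}$$

is convex on $[0,1)$. Jensen's inequality, applied to $\gamma^2$, gives

$$\Big(\frac{\|\xi^{t+1}\|}{1-\|\xi^{t+1}\|}\Big)^2\le\varpi\Big(\frac{\gamma^2}{(1-\gamma)^2}\Big)\le\|P\xi^t\|^2\le\|\xi^t\|^2.$$

Thus $\|\xi^{t+1}\|\le\alpha(\|\xi^t\|)$. As $\|\xi^0\|\le\|q/v\|=1$, the claim follows by induction.

(ii) Put $y^t=\tilde u^t/v$ and $\lambda=1+1/N$. By (4), $y^{t+1}\le\mathcal M(1,\lambda Py^t)$. By homogeneity and monotonicity, the vectors $\lambda^{-t}y^t$ satisfy the assumptions of (i). Since $\lambda^N\le e$, we get $y^N\le e(1+\xi)$ with $\xi\ge0$ and $\|\xi\|\le1/N$. By (4) again,

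$$y^{t+1}-1\le\lambda J(y^t-1)+\frac1NJ\mathbf 1.$$

Iterating from $N$ to $2N$ gives

$$y^{2N}-1\le e^2J^N(1+\xi)+\frac eNH.$$

By Lemma 1(ii), the right-hand side has norm at most $(2e^2+e)/N\le18/N$. Lemma 1(i) completes the proof. ■

**Proof of Lemma 3.** Take $v=u^*$, so that $\theta=1$ and $\mu(z^t)=m_t$. If $z=\mathcal M(m,y)$, a direct computation gives

$$vm+qy-z=\frac{v(z-m)^2}{m-vz},$$

where $0<m-vz\le m$. Hence

$$z^{t+1}+w_t\,v\,(z^{t+1}-m_t)^2\le vm_t+Jz^t.\tag{10}$$

Put $\rho=e^{-\eta/2}$, $D=10\Lambda/(1-\rho)$ and $\nu(y)=\sum_{d\ge0}\rho^d\mu(J^dy)$. Lemma 1 and $\|q/v\|=1$ give

$$\nu(v)\le1,\qquad\nu(\mathbf 1)\le5\Lambda,\qquad\nu(1/v)=\nu(\mathbf 1)+\nu(q/v)\le5\Lambda+\frac{4\Lambda}{1-\rho}\le D.$$

By (5), $X_t=\nu(z^t)$ satisfies $m_t\le X_t\le Dm_{t-1}$.

We apply $\nu$ to (10). The right-hand side becomes at most $m_t+(X_t-m_t)/\rho\le X_t/\rho$. On the left, Cauchy–Schwarz gives

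$$\nu\big(v(z^{t+1}-m_t)^2\big)\ge\frac{(X_{t+1}-m_t\nu(\mathbf 1))^2}D\ge\frac{X_{t+1}^2}D-(1-\rho)m_tX_{t+1}.$$

With $\delta=w_tX_{t+1}/D\le1$, we obtain $(\rho+\delta)X_{t+1}\le X_t/\rho$. It follows that

$$\frac1{X_{t+1}}-\frac{\rho^2}{X_t}\ge\frac\delta{(\rho+\delta)X_{t+1}}\ge\frac{w_t}{2D}.$$

Starting from $1/X_0\ge w_{-1}/D$, induction gives

$$w_t\ge\frac1{X_t}\ge\frac1{2D}\sum_{i=-1}^{t-1}\rho^{2(t-1-i)}w_i\ge\frac{\Sigma_t}{2D}.$$

Finally $1-\rho\ge\eta/4$, so $2D\le80\Lambda/\eta$. ■

**Proof of Lemma 4.** Take the reference with $\beta=(1+1/N)\langle v\rangle$, so that $\theta s/\langle v\rangle=1+1/N$. We first show that $\theta\ge e^{2\eta}$.

Let $L=\lceil75\Lambda N\rceil$ and suppose that $\theta\le1+1/L$. Apply Lemma 2(ii), with $L$ in place of $N$, to the constant sequence $\tilde u^t=u^*$, $\beta_t=s$. It gives $s/\langle v\rangle=\mu(u^*/v)\le1+72\Lambda/L$. Then

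$$1+\frac1N\le\Big(1+\frac1L\Big)\Big(1+\frac{72\Lambda}L\Big)\le1+\frac{74\Lambda}L<1+\frac1N,$$

a contradiction. Hence $\ln\theta\ge1/(L+1)\ge1/(77\Lambda N)\ge2\eta$.

By (5) and Jensen's inequality,

$$\frac1{z^{t+1}}\le vw_t+\theta^{-1}J\Big(\frac1{z^t}\Big),\qquad w_t=\frac{1+1/N}{\theta\,\mu(z^t)}\le\frac{1+1/N}\theta\,\mu\Big(\frac1{z^t}\Big).$$

Since $1/z^0\le\omega v$, iterating the first inequality gives

$$w_t\le\Big(1+\frac1N\Big)\Big[\sum_{i=0}^{t-1}c'_{t-i}\theta^{-(t-i)}w_i+c'_{t+1}\,\omega\,\theta^{-(t+1)}\Big].$$

When $\eta t\ge\ln\omega$, we have $\omega\theta^{-(t+1)}\le e^{-\eta(t+1)}$. As $w_{-1}=1$, the lemma follows. ■

**Proof of Lemma 5.** We use the classical coupling of independent renewal processes ([Lindvall (1992)]). We also use the renewal theorem ([Feller (1968)], Chapter XIII): an aperiodic renewal process started at 0 visits $d$ with a probability that tends, as $d\to\infty$, to the inverse of its mean increment. This limit is 0 if the process terminates or if the mean is infinite.

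Consider two independent renewal processes started at 0, with increment laws $c$ and $c'$. Their common points form an aperiodic renewal process, whose visit probabilities are the products of those of the two processes. The first positive common point therefore has mean at most $T^2$. Now start the first process at 1 and the second at 0, and let $\sigma$ be their first common point. Conditioning the original pair on a first increment equal to 1 for the first process shows that

$$c_1\,\mathbb E\sigma\le T^2.\tag{11}$$

Define positions $(U_i,U_i')$, starting from $(1,0)$, by moving at each step the smaller one to the next point of its process. Stop at the first step $\iota$ at which the positions are equal or both exceed $N$. Neither position can pass $\sigma$, and their minimum increases strictly at each step. So $\iota\le\min\{\sigma,N+1\}$. If $\sigma\le N$, the final positions are $(\sigma,\sigma)$.

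Put $Y_i=\hat m_{t_2-U_i}\,\hat w_{t_2-U_i'}\in[0,MW]$. Before stopping, the moving position is at most $N$, so the assumptions give

$$Y_i\le\mathbb E(Y_{i+1}\mid U_0,U_0',\dots,U_i,U_i')+\varepsilon MW.$$

Moreover $Y_\iota=1$ when $\sigma\le N$. By optional stopping,

$$\hat m_{t_2-1}\hat w_{t_2}=Y_0\le1+MW\Pr(\sigma>N)+\varepsilon MW\,\mathbb E\sigma.$$

Markov's inequality and (11) complete the proof. ■
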